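# The rigid limit of conservative soft contact at a simultaneous impact: orthogonal constraints and Toda lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns frictionless mechanical systems whose unilateral constraints are enforced by stiff convex potentials, without damping. Each potential either has finite range or has a non-oscillating tail bounded by an integrable power. We consider a point where finitely many independent constraints activate transversally and simultaneously. We determine exactly when the flow through that point has, for every incoming velocity, a rigid limit that is insensitive to vanishing perturbations of the initial state. This happens if and only if the constraints split into mutually orthogonal groups, each of which is a single constraint or a Toda lattice: its normals are the simple roots of a crystallographic root system, up to scale, and its springs are exponential, with one extra exponential permitted in type $B$. In these cases the derivative of the flow stays bounded at the scale of the contact layer. In all other cases it grows, for some incoming velocity, at least as fast as the square root of the stiffness.

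**Key words.** unilateral constraint, simultaneous impact, penalty method, first-order approximation, scattering, Toda lattice

**AMS subject classifications.** 70F35, 34A36, 34E15, 37J35

## 1. Introduction

Gradient-based design and control of robots requires derivatives of trajectories that make and break contact. Rigid models may not supply them, since their flows are generally discontinuous where several constraints activate at once. Orthogonality of the constraints in the kinetic energy metric restores continuity [2, Thm. 20] and, along admissible trajectories, piecewise-differentiability [15]. Council, Revzen and Burden [5] showed how to compute the derivative of a piecewise-smooth flow through many simultaneous events. They also observed that replacing rigid constraints by springs yields a continuously-differentiable flow through transversal activations, with no orthogonality assumption.

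Softening therefore seems to remove the difficulty, and differentiable simulators use many soft contact laws [13, 18]. However, their gradients can behave badly at large stiffness [18, 20]. This raises a basic question: *for which contact laws, and which arrangements of constraints, does the regularity of the soft flow survive the rigid limit?*

We answer this question for conservative contact laws with non-oscillating tails (Definition 2.1). For penalty, Hertz, finite-range barrier, softplus, Gaussian and integrable inverse-power potentials, orthogonality is necessary and sufficient. There is exactly one family of exceptions to orthogonality: the Toda lattices of the finite Dynkin diagrams. The core of the proof is a rigidity theorem in scattering (Theorem 5.1). It says that if the outcome of a collision with a soft corner never depends on the relative timing of the contacts, then the corner is of Toda type.

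Several lines of earlier work bear on this result. Steep potentials approximate billiards smoothly at regular reflections [16]. Turaev and Rom-Kedar [22] showed that at a planar corner the limit is governed by an auxiliary scattering problem, and we use that idea. Sensitivity of multiple impacts to timing and compliance is well known in mechanics [7]. Rigid elastic billiards are continuous precisely at the corners of reflection chambers [10, 12].

That Toda lattices scatter independently of timing is classical [3, 9, 14, 19]. The converses we know of assume a first integral of special form, or assume exponential potentials and an algebraic form of integrability [1, 11, 17]. Closest in spirit is the work of Khimchenko and Sinai [8] on reflectionless pair potentials for particles on a line. To our knowledge, Theorem 5.1 is the first result that derives both the exponential law and the crystallographic restriction from scattering alone.

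We state the criterion in section 2 and apply it in section 3. Section 4 collects background, section 5 proves the classification, and section 6 transfers it to mechanical systems.

## 2. Criterion

### 2.1. Soft constraints

Let the inertia matrix $M(q)$, the force $f(q,\dot q)$ and the constraint functions $a_1(q),\dots,a_n(q)$ be smooth for $q$ near $\rho\in\mathbb R^d$. Assume $a(\rho)=0$ and $\operatorname{rank}Da(\rho)=n$. We replace each constraint $a_j\ge0$ by the potential energy $V_j(a_j/\varepsilon)$:

$$M(q)\ddot q=f(q,\dot q)+\frac1\varepsilon\sum_{j=1}^nF_j\!\left(\frac{a_j(q)}{\varepsilon}\right)Da_j(q)^\top,\qquad F_j=-V_j'.\tag{2.1}$$

The choice $V_j(x)=\frac12\kappa_j\min(x,0)^2$ gives the conservative model of [5, Sec. 3.2.2], with stiffnesses $\kappa_j/\varepsilon^2$.

**Definition 2.1** (contact potential). A *contact potential* is a convex $C^1$ function $V:(x_-,\infty)\to[0,\infty)$, where $-\infty\le x_-<\infty$, with the following properties:

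1. $F=-V'$ is locally Lipschitz, $V\to\infty$ as $x\downarrow x_-$, and $V\to0$ as $x\to\infty$.
2. Either $V$ vanishes for large $x$ (*finite range*), or $F/V$ is monotone for large $x$ and $xF/V$ has a limit in $(1,\infty]$.

Condition 2 holds for every log-concave $V$ satisfying condition 1, and for $x^{-\gamma}$ with $\gamma>1$. All $V_j$ below are contact potentials. They may differ from one another.

We use the inner product on $\mathbb R^d$ defined by $M(\rho)$, and put $\nu_j=M(\rho)^{-1}Da_j(\rho)^\top$. Rescaling $a_j$ and the argument of $V_j$, we assume $|\nu_j|=1$. Let
$$C=\{y:\langle\nu_j,y\rangle\ge0\text{ for all }j\}.$$
A velocity $v$ is *incoming* if $-v\in\operatorname{Int}C$.

Given an incoming $v$ and a small $\delta>0$, let $X^-$ be the state at time $-\delta$ on the unconstrained trajectory that passes through $(\rho,v)$ at time $0$. Let $\Phi^\varepsilon$ be the time-$2\delta$ flow of (2.1).

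### 2.2. A single constraint

When $n=1$, conservation of energy forces the normal velocity to reverse in the rigid limit, whatever the potential. The same reasoning applies to each of several orthogonal constraints.

### 2.3. Multiple constraints

In general, a perturbation of size $\varepsilon$ changes how the contacts overlap in time, and may therefore change the outcome by an amount of order one. Join $i\ne j$ by an edge when $\langle\nu_i,\nu_j\rangle\ne0$.

**Definition 2.2** (Toda type). The constraints are of *Toda type* at $\rho$ if, on each connected component of this graph with at least two vertices, there are $\lambda_j,A_j>0$ such that:

1. the vectors $\lambda_j\nu_j$ are the simple roots of a reduced crystallographic root system;
2. $V_j(x)=A_je^{-\lambda_jx}$ on $\mathbb R$, except that in type $B_k$, $k\ge2$, the potential of the short simple root may contain an additional term $Be^{-2\lambda_jx}$ with $B\ge0$.

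No condition is imposed on isolated vertices.

In this case the reflections in the hyperplanes $\nu_j^\perp$ generate a finite group $\mathcal W$ with chamber $C$. Its longest element $\omega_0$ maps $-C$ to $C$.

**Theorem 2.3.** *For the system (2.1) with contact potentials, the following are equivalent.*

*(a) For every incoming $v$ and all sufficiently small $\delta$, $\Phi^\varepsilon(X)$ converges as $(\varepsilon,X)\to(0,X^-)$.*

*(b) For every incoming $v$, all sufficiently small $\delta$, and every $r>0$, the Lipschitz constant of $\Phi^\varepsilon$ on the ball of radius $r\varepsilon$ about $X^-$ stays bounded as $\varepsilon\to0$.*

*(c) The constraints are of Toda type at $\rho$.*

*If (c) holds, the limit in (a) is the time-$\delta$ state of the unconstrained trajectory from $(\rho,\omega_0v)$. If (c) fails, there is an incoming $v$ such that, for all small $\delta$ and suitable $r,\kappa>0$, the Lipschitz constant in (b) is at least $\kappa/\varepsilon$ for all small $\varepsilon$.*

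When the flow is $C^1$, this Lipschitz constant is the supremum of $\|D\Phi^\varepsilon\|$ over the ball.

## 3. Applications

### 3.1. Standard contact laws require orthogonality

The following all define contact potentials:

- the quadratic penalty and the Hertz potential $\max(-x,0)^{5/2}$;
- the barrier $-(x-1)^2\log x$ on $(0,1)$, extended by zero [13];
- the softplus force $F(x)=\log(1+e^{-x})$;
- the Gaussian smoothing of the quadratic penalty;
- the powers $x^{-\gamma}$ with $\gamma>1$.

None has the form required in Definition 2.2. Thus, for any mixture of these laws and any fixed stiffness ratios, (a) and (b) hold if and only if the normals are pairwise orthogonal.

### 3.2. Example (vertical-plane biped)

Consider a planar body of mass $m_0$ and moment of inertia $I_0$ that lands on level ground. Its two feet have horizontal offsets $\pm\ell$ from the center of mass (compare [5, Sec. 3.2.4]). Then
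$$\langle\nu_1,\nu_2\rangle=\frac{I_0-m_0\ell^2}{I_0+m_0\ell^2}.$$
If both feet have the same contact potential, exactly two designs satisfy (a) and (b). The first is $I_0=m_0\ell^2$, with any contact potential. The second is $I_0=m_0\ell^2/3$, with exponential springs; this is type $A_2$.

### 3.3. Example (Newton's cradle)

Three or more equal balls on a line have normals of type $A$, so the rigid elastic model is continuous at their simultaneous collision. Nevertheless, if all contacts have the same potential, (a) and (b) fail unless that potential is exponential. Continuity of the rigid model thus does not ensure that soft models approximate it uniformly.

## 4. Background

Throughout, $K$ and $\kappa$ denote positive constants whose values may change. For a contact potential, $F$ is nonincreasing and is positive exactly where $V$ is. Convexity gives $F(x)\le V(x-h)/h$ for $h>0$, so $xF(x)\to0$. By condition 2 and integration by parts, the functions $V$, $xF$ and $xV''$ are integrable at infinity.

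### 4.1. The sampled system

By analogy with [4, 5], we call the system obtained by freezing the data at $\rho$ and rescaling space and time by $\varepsilon$ the *sampled system*:

$$\dot y=p,\qquad\dot p=\sum_jF_j(a_j)\nu_j,\qquad a_j=\langle\nu_j,y\rangle.\tag{4.1}$$

We call $\nu_j^\perp$ *wall $j$*. For $u\in C$, the function $E_u=\frac12|p-u|^2+\sum_jV_j$ satisfies

$$\dot E_u=-\sum_j\langle\nu_j,u\rangle F_j\le0.\tag{4.2}$$

A bound on the energy $E_0$ confines each $a_j$ to a closed half-line in the domain of $V_j$. Estimates on the potentials are always understood on such a half-line.

**Lemma 4.1.** *(i) Along every solution of (4.1), $V_j\to0$ for all $j$ and $p$ converges to a point of $C$ as $t\to\infty$. This point depends continuously on the initial state.*

*(ii) For incoming $v$ and $\xi\in\mathbb R^d$, there is a unique solution with $y(t)-\xi-tv\to0$ and $p(t)\to v$ as $t\to-\infty$. For fixed $v$, both errors tend to zero, uniformly in $(\xi,t)$, as $\min_j\langle\nu_j,\xi+tv\rangle\to\infty$. The solution depends continuously on $\xi$.*

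*Proof.* (i) Taking $u\in\operatorname{Int}C$ in (4.2) shows that each $F_j$ is integrable in time. Hence $p$ converges. Its limit $p^+$ lies in $C$ because each $a_j$ is bounded below. The functions $F_j(a_j(t))$ are uniformly continuous, so they tend to zero, and so do the $V_j$. Thus $E_{p^+}$ is eventually small. It is then small for nearby solutions as well, and (4.2) gives continuity.

(ii) We solve
$$y(t)=\xi+tv+\int_{-\infty}^t(t-t')\sum_jF_j(a_j(t'))\nu_j\,dt'.$$
Work on a half-line $t\le t_0$ on which the free line is at distance at least $R$ from every wall. Use curves within distance $1$ of that line and with velocity near $v$.

Each $a_j$ decreases at rate at least $\kappa$ along these curves and their convex combinations. So the secant slope $H_j(t)\ge0$ of $-F_j$ between two such curves satisfies

$$\int_{-\infty}^{t_0}(t_0-t)H_j\,dt\le K\int_{R-1}^\infty xV_j''\,dx.\tag{4.3}$$

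For large $R$, the integral operator therefore preserves this set of curves and contracts the supremum norm. This gives existence, uniqueness and the uniform estimate. Continuity follows from that estimate, compactness and uniqueness. ∎

Let $S(\xi,v)$ be the final velocity of the solution in (ii). Borrowing a term from [21], we call (4.1) *nondiffractive* if $S(\xi,v)$ is independent of $\xi$ for every incoming $v$.

### 4.2. Separated contacts

**Lemma 4.2.** *Let $y_L$ be solutions of (4.1) with $y_L(0)/L\to z\in\operatorname{Int}C$ and $p_L(0)\to v$ as $L\to\infty$. Suppose the elastic billiard trajectory $b$ in $C$ starting from $(z,v)$ meets one wall at a time. Then $b$ has finitely many reflections, and*
$$\sup_{\tau\ge0}\frac{|y_L(L\tau)/L-b(\tau)|}{1+\tau}\to0.$$
*The velocities converge uniformly outside neighborhoods of the reflection times. Near a reflection on wall $j$, a time translate of $a_j(y_L)$ converges locally in $C^1$ to the solution of $\ddot x=F_j(x)$ with the billiard's normal kinetic energy.*

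*Proof.* Pairing with a vector in $\operatorname{Int}C$ shows that the impulses along $b$ are summable, so its successive velocities converge to some $u$. If there were infinitely many reflections, eventually only walls containing $u$ would be hit. These reflections preserve the distance to $u$, so the velocities would eventually equal $u$, a contradiction.

During a time $O(L)$, a wall at distance at least $\kappa L$ delivers impulse $O(LF_j(\kappa L))=o(1)$. This proves convergence between reflections.

Near a reflection on wall $j$, it follows that, up to $o(1)$, the tangential velocity and $\frac12\dot a_j^2+V_j$ are constant and $\dot a_j$ is nondecreasing. For each $\eta>0$, the time spent in $\{V_j\ge\eta\}$ is bounded, since $F_j$ is bounded below there. As $a_j$ is bounded below, the normal velocity reverses once, in the manner claimed.

After the last reflection, apply (4.2) with $u$ equal to the final velocity of $b$. ∎

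### 4.3. Toda lattices

We use two published facts.

- A finite reflection group on $\mathbb R^d$ has $d$ basic polynomial invariants. They separate orbits, and their Jacobian is invertible off the reflecting hyperplanes [6, Ch. 3].
- Suppose the $\lambda_j\nu_j$ are simple roots and $V_j=A_je^{-\lambda_jx}$. Then every Weyl-invariant polynomial in $p$ extends to a first integral of (4.1), polynomial in $p$ and the exponentials, that reduces to it when the exponentials are set to zero [3, 9].

The second fact persists with the extra term in type $B_k$. We recall the verification, which follows Sklyanin's construction [19].

After translation and scaling, the potential is $\sum_{i<k}b_i+Ae+Be^2$, where $b_i=\exp(y_{i+1}-y_i)$ and $e=\exp(-y_k)$. Put $b_0=0$, $b_k=Ae+2Be^2$, $P_0=1$, and
$$P_i=(z-p_i)P_{i-1}-b_{i-1}P_{i-2}.$$
Since $\dot p_i=b_i-b_{i-1}$, induction gives $\dot P_i=-b_iP_{i-1}$. Thus $U=P_k$ and $Z=eP_{k-1}$ satisfy
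$$\dot U=-(A+2Be)Z,\qquad\dot Z=eU-zZ.$$
With a bar denoting $z\mapsto-z$, it follows that
$$U\bar U+2BZ\bar Z+A(U\bar Z-\bar UZ)/z$$
is conserved. This is a polynomial in $z$. When the exponentials are set to zero it reduces to $\prod_i(p_i^2-z^2)$, whose coefficients generate the invariants.

A system of Toda type is a product of its components and a free motion. An isolated vertex has the integral $\frac12\dot a_j^2+V_j$. We obtain the following.

**Lemma 4.3.** *Suppose (4.1) is of Toda type. Put $e_j=V_j(a_j)$ at isolated vertices and $e_j=e^{-\lambda_ja_j}$ elsewhere. There is a conserved polynomial map $\mathcal I(e,p)\in\mathbb R^d$ such that $\mathcal I(0,\cdot)$ is a system of basic invariants of $\mathcal W$. Consequently $S(\xi,v)\in\mathcal Wv\cap C=\{\omega_0v\}$.*

## 5. Classification

**Theorem 5.1.** *A sampled system with linearly independent normals and contact potentials is nondiffractive if and only if it is of Toda type.*

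Lemma 4.3 proves sufficiency. In sections 5.1–5.6 we assume that (4.1) is nondiffractive and $n=2$. Discarding the free motion, we take $d=2$. We treat general $n$ in section 5.7.

Let $\theta$ be the opening angle of $C$, and put $c=\cos\theta=-\langle\nu_1,\nu_2\rangle$ and $s=\sin\theta$. Throughout, $\{i,j\}=\{1,2\}$.

### 5.1. The angle

Suppose $-v$ makes the angle $\varphi\in(0,\theta)$ with wall 1. By unfolding, billiard trajectories that pass on the two sides of the corner make $\lceil(\pi-\varphi)/\theta\rceil$ and $\lceil(\pi+\varphi)/\theta\rceil-1$ reflections. By Lemmas 4.1 and 4.2, their final velocities both equal $S(\xi,v)$.

If $\pi/\theta$ is not an integer, these two numbers differ by one for all small $\varphi$. A rotation and a reflection would then agree on an open set of velocities, which is impossible. Hence $\theta=\pi/m$ for an integer $m$, and $S(\xi,v)$ lies in the dihedral orbit of $v$. The case $m=2$ is orthogonality, so assume $m\ge3$.

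A billiard trajectory with incoming velocity that misses the corner has $m$ reflections, on alternating walls. Let $\varphi_k\in(0,\pi)$ be the angle at the $k$th reflection between the outgoing velocity and the wall, directed away from the corner. Unfolding gives

$$\varphi_{k+1}=\varphi_k-\theta,\qquad\varphi_k\notin\theta\mathbb Z.\tag{5.1}$$

It also shows that the distance to the other wall at the $k$th reflection is proportional to $1/\sin\varphi_k$.

### 5.2. An almost conserved quantity

Let $w_i=\langle\nu_i,p\rangle$, let $u_i$ be the component of $p$ along wall $i$ away from the corner, and let $z_i=\frac12w_i^2+V_i$. Then $w_j=su_i-cw_i$.

Define the polynomial $Q(u,z)$ by $Q(u,w^2/2)=\operatorname{Re}(u+\mathrm iw)^m$. The function
$$Q(u_1,w_1^2/2)=-Q(u_2,w_2^2/2)$$
of $p$ is invariant under both reflections. At $z=w^2/2$ we have
$$Q_u-uQ_z=m\operatorname{Im}(u+\mathrm iw)^m/w,$$
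which vanishes when $s^2u^2=2c^2z$. Therefore
$$\beta(u,z)=cs\,\frac{Q_u-uQ_z}{s^2u^2-2c^2z}$$
is a polynomial. At a reflection with speed $|p|$ and angle $\varphi\notin\theta\mathbb Z$,

$$\beta=\frac{mcs\,|p|^{m-3}\sin m\varphi}{\sin\varphi\,(s^2-\sin^2\varphi)}\ne0.\tag{5.2}$$

**Lemma 5.2.** *There are polynomials $J_1,J_2$ in $(p,V_1,V_2)$ such that $V_1V_2$ divides $J_1+J_2$ and, with $\beta=\beta(u_i,z_i)$,*

$$\dot J_i=\big(\beta+O(V_j)\big)V_jF_i-\big(2c\beta+O(V_j)\big)V_iF_j,\tag{5.3}$$

*uniformly at bounded energy. Along every solution from Lemma 4.1(ii),*

$$\int_{-\infty}^\infty\dot J_i\,dt=0.\tag{5.4}$$

*Proof.* Evaluate $Q$, its derivatives and $\beta$ at $(u_i,z_i)$, and put $G=Q_z+(su_i/c+w_i)\beta$. Using $w_i^2=2z_i-2V_i$, we find

$$w_jG=sQ_u-cw_iQ_z+2c\beta V_i.\tag{5.5}$$

Let $G_0=G|_{V_i=0}$, and write $\partial_{\nu_j}$ for the derivative in $p$ along $\nu_j$. At $V_i=0$, the right side of (5.5) is
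$$\partial_{\nu_j}Q(u_i,w_i^2/2)=-w_jQ_z(u_j,w_j^2/2).$$
Hence $G_0=-Q_z(u_j,w_j^2/2)$. Define
$$J_i=Q(u_i,z_i)-Q(u_j,z_j)-Q(u_i,w_i^2/2)+V_j(G-G_0).$$
Then
$$J_i=Q(u_i,z_i)+V_jG+O(V_j^2),\qquad J_i|_{V_i=0}=-Q(u_j,z_j).$$
In particular, $J_1+J_2$ vanishes when either potential does.

The time derivative is $F_iD_i+F_jD_j$, where $D_l=\partial_{\nu_l}-w_l\partial_{V_l}$ annihilates $u_l$ and $z_l$. Thus $D_iJ_i=\beta V_j+O(V_j^2)$. The polynomial $D_jJ_i$ vanishes at $V_i=0$, and by (5.5) it equals $-2c\beta V_i$ at $V_j=0$. This proves (5.3).

Finally, $J_i$ tends to $Q(u_i,w_i^2/2)$ at both ends of a solution. The two limits agree by section 5.1. ∎

### 5.3. Probing one wall with the tail of the other

Fix a wall $i$, a number $x_0$ with $V_i(x_0)=w^2/2$ and $w>0$, and a small $u\ne0$. Let $x(t)$ solve
$$\ddot x=F_i(x),\qquad x(0)=x_0,\qquad\dot x(0)=0.$$
Then $x(t)=w|t|+O(1)$.

The *probe of wall $i$* is the family of solutions $y_L$ with $a_i=x_0$, $a_j=L$, $w_i=0$ and $u_i=u$ at $t=0$. Let $b_L(t)=Lb_1(t/L)$ be the billiard trajectory that reflects on wall $i$ at $t=0$, with $a_j=L$ and velocity components $(u,\pm w)$. Its angle $\varphi$ is near $\pi/2$ and is not in $\theta\mathbb Z$.

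**Lemma 5.3.** *For large $L$, (5.4) holds along $y_L$. Moreover:*

*(i) $a_i\to x(t)$ and $a_j-L\to sut-c(x(t)-x_0)$, locally in $C^1$.*

*(ii) For each $\eta>0$ there is $K$ such that $|y_L(t)-b_L(t)|\le\eta|t|+K$ for all $t$ and all large $L$.*

*(iii) Each reflection of $b_L$ corresponds to a turning time of $y_L$. For $l=1,2$, we have $a_l\ge\kappa\operatorname{dist}(t,T_l)-K$, where $T_l$ is the set of turning times on wall $l$.*

*(iv) If $\alpha_i>c\alpha_j>0$ and $|u|$ is small enough, then $\alpha_ia_i+\alpha_ja_j\ge\alpha_jL+\kappa|t|-K$.*

*Proof.* Part (i) is continuous dependence. For a small fixed $\tau_0$, wall $j$ delivers impulse $o(1)$ on $|t|\le\tau_0L$. On this interval the velocity is therefore within $\eta$ of $\dot b_L$, outside a bounded set of times. For $|t|\ge\tau_0L$, apply Lemma 4.2 in both time directions. This proves (ii) and (iii). It also shows that the velocity of $y_L$ at $-\infty$ is incoming, so (5.4) applies.

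For (iv), consider the piecewise-linear function $\alpha_ia_i+\alpha_ja_j$ along $b_1$. It equals $\alpha_j$ at $t=0$. At any other reflection on wall $i$, we have $a_j=\sin\varphi/\sin\varphi_k>1$. At a reflection on wall $j$, we have $a_i\ge1/c-o(1)$ as $u\to0$. The function grows linearly on the two unbounded segments. Hence it is at least $\alpha_j+\kappa|t|$. Rescale and use (ii). ∎

Let $\lambda_l=\lim F_l/V_l$ and $\gamma_l=\lim xF_l/V_l$. Both are defined to be $\infty$ for a potential of finite range. The next two subsections show that $0<\min(\lambda_1,\lambda_2)<\infty$.

### 5.4. Fast tails diffract

**Lemma 5.4.** *The rates $\lambda_1,\lambda_2$ are not both infinite.*

*Proof.* Call the segment between consecutive billiard reflections a *gap*. On a gap, $w_1w_2<0$. Consider a time interval on which both potentials are small and the velocity is close to that of a gap. Put $N=\int V_2F_1\,dt$ and $N'=\int V_1F_2\,dt$ over this interval. By (5.3) and the product rule,
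$$\int\dot J_1\,dt=\beta N-2c\beta N'+o(N+N'),$$
$$[V_1V_2]=-w_1N-w_2N'+o(N+N').$$
Here the coefficients are evaluated on the gap, and brackets denote the increment over the interval. Eliminating $N'$ gives $N'\le K(N+|[V_1V_2]|)$ and
$$\int\dot J_1\,dt=\frac{cs\,(Q_u-u_1Q_z)}{w_2^2}\,N+o(N+N')+O\big(|[V_1V_2]|\big).$$

The coefficient of $N$ has the sign of $\sin m\varphi_k$ at the adjacent reflection on wall 1. By (5.1), this sign is the same for all gaps.

To contradict (5.4), it therefore suffices to find solutions and such intervals with $\sum(N+N')>0$, for which two errors are negligible compared with this sum. These errors are the boundary terms, and the integral of $V_1F_2+V_2F_1$ over all remaining times.

*Both ranges are finite.* Fix an incoming $v$. The set of $\xi$ for which $V_1V_2\equiv0$ along the solution is closed. It is nonempty by Lemma 4.2. It omits any $\xi$ for which the two contacts begin together. So it has a boundary point $\xi_0$.

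The solution for $\xi_0$ consists of $m$ alternating single contacts, each entered and left transversally. For nearby $\xi$, contacts can overlap only on short intervals where one ends and the next begins. Choose $\xi\to\xi_0$ with some overlap, and use these intervals. Both errors are then zero.

*Some range is infinite, and $\lambda_1=\lambda_2=\infty$.* Take a probe and a small $\eta>0$. The *window* of a reflection is the interval on which that wall's potential is at least $\eta$. Windows have bounded length. We use the intervals between consecutive windows, on which the velocity is within $O(\eta)+o(1)$ of its gap value.

Consider a window on wall $i$. If it is the first or last window, add the adjacent half-line to it. If $V_j$ has finite range, it vanishes on this set.

Otherwise, let $\ell\to\infty$ be the minimum of $a_j$ on this set. On a middle window, $a_j$ is concave up to $o(1)$. On the first or last set, it is monotone. So $\ell$ is attained, up to $o(1)$, at an endpoint adjacent to a gap. Moving into that gap, $a_j$ falls to $\ell-2h$ while $V_i\ge\eta/2$, for some $h>0$ independent of $L$. Therefore
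$$\sum(N+N')\ge\kappa\big(V_j(\ell-2h)-V_j(\ell-h)\big).$$

On the set itself, $V_j+F_j\le KV_j(\ell-h)$, and $\int(V_i+F_i)\,dt$ is bounded. Since $\lambda_j=\infty$, we have $V_j(\ell-h)=o(V_j(\ell-2h))$. Both errors are thus negligible as $L\to\infty$, which gives the contradiction when $\eta$ is small. ∎

### 5.5. Slow tails diffract

**Lemma 5.5.** *Both rates $\lambda_1,\lambda_2$ are positive.*

*Proof.* Suppose one of them is zero.

*Case 1: $\gamma=\min(\gamma_1,\gamma_2)<\infty$.* Put $W=V_1+V_2$. Along a subsequence $L\to\infty$,
$$V_l(rL)/W(L)\to A_lr^{-\gamma}$$
locally uniformly in $r>0$, where $A_1+A_2=1$. Also $F_l(rL)=o(W(L))$.

Take a probe and divide time at the midpoints of the gaps. On the part containing a reflection on wall $i$, we have $a_j\ge\kappa L$. By Lemma 5.3(iii) and the integrability of $V_i+F_i$, the times farther than $R$ from every turning time contribute at most $\eta(R)W(L)$ to $\int|\dot J_1|\,dt$, where $\eta(R)\to0$ as $R\to\infty$. Near a turning time on wall 2, we may replace $J_1$ by $-J_2$ with an error of the same size, since $V_1V_2$ divides their sum.

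Near the $k$th turning time, say on wall $i$, (5.3) gives
$$\dot J_i/W(L)\to\beta A_j(\sin\varphi_k/\sin\varphi)^\gamma F_i.$$
Along the limiting solution, $\int F_i\,dt=2|p|\sin\varphi_k$. The sign of $\sin m\varphi_k$ alternates with $k$, and its modulus is constant. Thus (5.2) and (5.4) yield
$$\sum_{k=1}^mA_{j(k)}\frac{\sin^\gamma\varphi_k}{\sin^2\varphi_k-s^2}=0,$$
where $j(k)$ is the wall not hit at the $k$th reflection. The mirror-image probe gives the same identity with $A_1$ and $A_2$ exchanged. Adding the two identities removes the factors $A_{j(k)}$.

On the other hand,
$$\sum_{k=1}^m\frac1{\sin^2\varphi_k-s^2}=\sum_{k=1}^m\frac{\cot(\varphi_k-\theta)-\cot(\varphi_k+\theta)}{\sin2\theta}=0,$$
because $m\theta=\pi$. Hence
$$\sum_{k=1}^m\frac{\sin^\gamma\varphi_k-s^\gamma}{\sin^2\varphi_k-s^2}=0.$$
Every term of this sum is positive, a contradiction.

*Case 2: $\gamma_1=\gamma_2=\infty$.* Let $W$ be the sum of those $V_l$ that have $\lambda_l=0$. Each of these is eventually log-convex, so $H=-\log W$ is eventually concave. Redefine $H$, and with it $W$, by affine continuation to the left of a large point. Then $H$ is increasing and concave, $H'\to0$, and $xH'\to\infty$. For both walls, $V_l\le KW$ and $F_l\le KH'W$.

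Choose $j$ with $\lambda_j=0$ and $V_j(L)\ge W(L)/2$ along a sequence $L\to\infty$. Probe the other wall $i$. By (5.3),
$$\dot J_i/V_j(L)\to\beta F_i(x(t))$$
locally uniformly, and this limit has nonzero integral. It remains to bound the contribution from large $|t|$.

Fix $c'\in(c,1)$, and put $a=\min(a_1,a_2)$ and $A=\max(a_1,a_2)$. Concavity gives
$$H(A+c'a)\le H(A)+c'H(a)+K.$$
By Lemma 5.3(iv),
$$A+c'a\ge a_j+c'a_i\ge L+\kappa|t|-K.$$
The function $\chi=H'e^{-(1-c')H}$ is nonincreasing and integrable at infinity, and we obtain
$$|\dot J_i|\le KH'(a)e^{-H(a)-H(A)}\le KW(L+\kappa|t|)\big(\chi(a_1)+\chi(a_2)\big).$$

By Lemma 5.3(iii), for a small fixed $\tau_0$ the integral over $R\le|t|\le\tau_0L$ is at most $\eta(R)W(L)$, with $\eta(R)\to0$. The integral over $|t|\ge\tau_0L$ is at most $KW((1+\kappa\tau_0)L)$, which is $o(W(L))$ because $xH'\to\infty$. This contradicts (5.4). ∎

### 5.6. Exponential tails force Toda potentials

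Number the walls so that $\lambda_1\le\lambda_2$. By the preceding lemmas, we can rescale space and time so that $\lambda_1=1$.

**Lemma 5.6.** *We have $V_2(x)=A_2e^{-2cx}$ on $\mathbb R$.*

*Proof.* Probe wall 2, and choose $\alpha_2\in(c,1)$. Then $V_2+F_2\le Ke^{-\alpha_2x}$ and $F_1\le KV_1$. Since $F_1/V_1\to1$ and $|a_1-L|\le K|t|$, for each $\eta>0$ we have
$$V_1(a_1)/V_1(L)\le Ke^{-(a_1-L)+\eta|t|}.$$
Lemma 5.3(iv), with $\alpha_1=1$, now gives $|\dot J_2|/V_1(L)\le Ke^{-\kappa|t|}$.

Apply dominated convergence to (5.4), using (5.2), (5.3) and Lemma 5.3(i). For all small $u\ne0$ we get
$$\int_{-\infty}^\infty(F_2-2cV_2)(x(t))\,e^{cx(t)}\,e^{-sut}\,dt=0.$$
This is the two-sided Laplace transform of a continuous, exponentially decaying function that does not depend on $u$. So that function vanishes, and $F_2=2cV_2$ on $[x_0,\infty)$.

The point $x_0$ was arbitrary. Since $V_2$ blows up at the left end of its domain, that domain is $\mathbb R$. ∎

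If $m=3$, then $\lambda_2=1$. Exchanging the walls shows that $V_1$ is exponential too.

Assume from now on that $m\ge4$. Put $\mu=2c^2\in[1,2)$ and fix $\alpha\in(\mu,2)$. Before we can probe wall 1, we need a sharper estimate of its tail.

**Lemma 5.7.** *The defect $r=F_1-V_1$ is $O(e^{-\alpha x})$.*

*Proof.* By Lemma 5.6, identity (5.3) becomes

$$\dot J_2=-2c\,\beta(u_2,z_2)\,V_2\,r(a_1)+O(V_1^2V_2).\tag{5.6}$$

Since $F_1/V_1$ tends to $1$ monotonically, for large $x$ the function $r$ does not change sign and $|r|$ is nonincreasing.

Probe wall 2 with $|u|$ small, and consider $b_1$. At every reflection on wall 1 we have $2ca_2>\alpha$. At every reflection on wall 2 we have $a_1\ge1$.

If the first or last reflection is on wall 2, then $\sin\varphi_k<1/2$ there. For $m\ge6$ this follows from $\sin\varphi_k<s$. For $m=4,5$ it follows from $\sin\varphi_k\le\cos2\theta+o(1)$. So $a_1>\alpha$ at such a reflection.

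Let $\mathcal B$ consist of small neighborhoods of the reflection times on wall 1, together with all times before the first and after the last of these. By linear interpolation along $b_1$,
$$a_1+2ca_2\ge\alpha+\kappa(1+|t|)\quad\text{on }\mathcal B,$$
$$2a_1+2ca_2\ge\alpha+\kappa(1+|t|)\quad\text{on }\mathbb R.$$
Use Lemma 5.3(ii) and the bound $V_1\le Ke^{-(1-\eta)x}$, with $\eta$ small. They show that $\int_{L\mathcal B}V_1V_2\,dt$ and $\int_{\mathbb R}V_1^2V_2\,dt$ are both $O(e^{-\alpha L})$ along $y_L$.

Outside $L\mathcal B$, the distance $a_1$ is large, and $(u_2,z_2)$ is close to its value at a reflection on wall 2 with $\theta<\varphi_k<\pi-\theta$. By (5.1) and (5.2), $\beta$ has one sign on this set and is bounded away from zero.

Hence (5.4) and (5.6) give
$$\int_{-1}^1V_2\,|r(a_1)|\,dt=O(e^{-\alpha L}).$$
On $[-1,1]$ we have $V_2\ge\kappa$ and $|a_1-L|\le K$. Monotonicity of $|r|$ completes the proof. ∎

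**Lemma 5.8.** *Either $m=4$ and $V_1=Ae^{-x}+Be^{-2x}$, or $m=6$ and $V_1=Ae^{-x}$. Here $A>0$, $B\ge0$, and the domain is $\mathbb R$.*

*Proof.* Integrating $(e^xV_1)'=-e^xr$ gives $V_1=Ae^{-x}+O(e^{-\alpha x})$. Since $\lambda_1=1$, we have $A>0$. By (5.6),
$$|\dot J_2|\le Ke^{-\alpha a_1-2ca_2}.$$

Now probe wall 1. Since $\alpha>2c^2$, Lemma 5.3(iv) applies with weights $(\alpha,2c)$. So dominated convergence applies to $\dot J_2/V_2(L)$.

Write $J_2=-J_1+V_1V_2P$, where $P$ is a polynomial, and put
$$\psi(x)=e^{\mu x}(2\mu V_1-F_1)(x),\qquad\sigma=2csu.$$
Using (5.3) for $J_1$, the limit of (5.4) reads

$$\lim_{T\to\infty}\left(\beta\int_{-T}^T\psi(x(t))e^{-\sigma t}\,dt+\Big[e^{\mu x}V_1P_0\,e^{-\sigma t}\Big]_{-T}^T\right)=0,\tag{5.7}$$

where $P_0$ is a polynomial in $u$, $\dot x$ and $V_1(x)$.

As $|t|\to\infty$,
$$x(t)=w|t|+x_\infty+O(e^{-w|t|}),\qquad|\dot x|=w+O(e^{-w|t|}).$$
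So at each end of the time axis, $\psi(x(t))$ and $e^{\mu x}V_1P_0$ are constant multiples of $e^{(\mu-1)w|t|}$, up to $O(e^{-(\alpha-\mu)w|t|})$. Because $x(t)$ is even, we can write
$$\psi(x(t))=k\cosh((\mu-1)wt)+R(t),$$
where $k>0$, and $R$ decays exponentially and does not depend on $u$.

For small $\sigma\ne0$, the expression in (5.7) is the sum of three terms: $\beta\int_{-T}^TRe^{-\sigma t}dt$, a term $o(1)$, and a linear combination of the functions $e^{(\pm(\mu-1)w\pm\sigma)T}$. These exponents are nonzero, so if the combination converges, its limit is zero. Hence $\int Re^{-\sigma t}dt=0$ for all small $\sigma\neq0$, and $R=0$. We have shown that, for every $x_0$,

$$\psi(x(t))=\psi(x_0)\cosh((\mu-1)wt).\tag{5.8}$$

If $\mu=1$, then $m=4$ and $\psi$ is constant. Integrating $(e^{2x}V_1)'=\psi e^x$ gives the first alternative.

Suppose $\mu>1$. By (5.8), $\psi$ is $C^1$ with $\psi'>0$. Differentiate (5.8), square the result, and use $\dot x^2=2V_1(x_0)-2V_1(x)$. For all $x_0<x$ this gives
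$$\psi(x_0)^2=k_0+\frac{k_1}{V_1(x_0)},$$
where
$$k_0=\psi(x)^2-\frac{\psi'(x)^2}{(\mu-1)^2},\qquad k_1=\frac{\psi'(x)^2V_1(x)}{(\mu-1)^2}.$$
Since $V_1$ is strictly decreasing, $k_0$ and $k_1$ do not depend on $x$.

At infinity, $\psi^2$ grows like $e^{2(\mu-1)x}$ and $1/V_1$ grows like $e^x$. Therefore $\mu=3/2$, that is, $m=6$. The equation for $k_0$ now gives $\psi=k_2e^{x/2}+k_3e^{-x/2}$ with $k_2>0$. The equation for $k_1$ gives
$$V_1=\frac{k_1e^{-x}}{(k_2-k_3e^{-x})^2}.$$
But $(e^{3x}V_1)'=e^{3x/2}\psi$ shows that $V_1$ is a polynomial in $e^{-x}$. So $k_3=0$.

In both cases, blow-up at the left end forces the domain to be $\mathbb R$. In the first case it also forces $B\ge0$. ∎

### 5.7. Any number of constraints

**Lemma 5.9.** *If (4.1) is nondiffractive, so is the system formed by any two of its walls.*

*Proof.* Suppose the system formed by walls 1 and 2 diffracts at an incoming velocity $v$. Put $\Sigma_{kl}=\nu_k^\perp\cap\nu_l^\perp$ and $\Sigma=\Sigma_{12}$. Adding a vector of $\Sigma$, we may assume that $v$ is incoming for all $n$ walls. Let $S(v)$ be its outcome in the full system. Let $\Gamma$ be the countable group generated by the $n$ reflections.

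By Lemma 4.1, the two-wall outcomes of $v$ fill a nontrivial arc of a circle parallel to $\Sigma^\perp$ and centered on $\Sigma$. Discarding countably many points, choose $\xi$ whose two-wall outcome $v'$ has these properties:

- $\langle\nu_1,v'\rangle>0$ and $\langle\nu_2,v'\rangle>0$;
- $v'\notin\Gamma S(v)$;
- $v'$ lies in no hyperplane of the form $\Sigma+g\Sigma_{kl}$ with $g\in\Gamma$.

If $g\Sigma_{kl}\ne\Sigma$, the first and third properties imply that $\Sigma\not\subset g\Sigma_{kl}+\mathbb Rv'$. So we can choose $z\in\Sigma$, with $a_l(z)>0$ for $l\ge3$, such that the ray $z+\tau v'$, $\tau>0$, misses every $g\Sigma_{kl}$. By unfolding, the billiard trajectory from $(z,v')$ then meets one wall at a time.

Let $y_L$ be the solution of the full system with data $(\xi+Lz,v)$. By the uniform estimate and uniqueness in Lemma 4.1(ii), $y_L-Lz$ converges locally to the two-wall solution with data $(\xi,v)$. Until time $\tau_0L$, for a small $\tau_0>0$, the other walls deliver impulse $o(1)$. The two-wall version of (4.2), with $u=v'$, therefore gives
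$$p_L(\tau_0L)\to v',\qquad y_L(\tau_0L)/L\to z+\tau_0v'.$$
Lemma 4.2 now implies $S(v)\in\Gamma v'$, a contradiction. ∎

*Proof of Theorem 5.1.* Let (4.1) be nondiffractive, and consider a non-orthogonal pair with $\lambda_j\le\lambda_i$. By Lemma 5.9 and sections 5.1–5.6, both rates are positive and finite, and
$$\lambda_i=2c\lambda_j,\qquad c=-\langle\nu_i,\nu_j\rangle>0,\qquad4c^2\in\{1,2,3\}.$$
The Cartan numbers of $\lambda_i\nu_i$ and $\lambda_j\nu_j$ are thus $-1$ and $-4c^2$.

On each component of the graph, the vectors $\lambda_l\nu_l$ are linearly independent. Their Cartan matrix is therefore of finite type, and they are the simple roots of a crystallographic root system [6, Ch. 2].

A potential in such a component can contain a second exponential only if its vertex is the short end of a double bond for every incident edge. A connected Dynkin diagram has at most one multiple bond. So that vertex is a leaf, and the component is of type $B$. ∎

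## 6. Rigid limit

We now prove Theorem 2.3. Choose coordinates with $\rho=0$ and $a_j(q)=q_j$. Then (2.1) takes the form
$$\ddot q=g(q,\dot q)+\varepsilon^{-1}\sum_jF_j(q_j/\varepsilon)\,n_j(q),$$
where $g$ is smooth, $n_j=M^{-1}Da_j^\top$, and $n_j(0)=\nu_j$. We use the rescaled variables $\tau=t/\varepsilon$, $y=q/\varepsilon$ and $p=\dot q$.

For a constant vector $u\in C$, the analogue of (4.2) is

$$\frac d{dt}\Big(\tfrac12(p-u)^\top M(q)(p-u)+\sum_jV_j\Big)=O(1)-\varepsilon^{-1}\sum_ju_jF_j.\tag{6.1}$$

Take $u=0$, and then $u\in\operatorname{Int}C$. For small $\delta$, solutions starting near $X^-$ then exist on $[-\delta,\delta]$, with energy and total contact impulse bounded uniformly in $\varepsilon$.

### 6.1. Matching with the sampled system

**Lemma 6.1.** *Start (2.1) at $X^-+\varepsilon\zeta$ at time $-\delta$. Then $(y,p)$ converges, locally uniformly in $\tau$ and $\zeta$, to the sampled solution with data $(\xi,v)$. Here $\xi$ is a surjective linear function of $\zeta$.*

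*Proof.* Let $\bar q$ be the unconstrained solution with the same initial state. Then $\bar q(\varepsilon\tau)/\varepsilon\to\xi+\tau v$. Here $\xi$ is the position component of the image of $\zeta$ under the derivative of the unconstrained time-$\delta$ flow.

For large $R$, we have $\bar q_j\ge2\kappa|t|$ on $[-\delta,-R\varepsilon]$. Put $W=\sum_jV_j$. As long as all $q_j\ge\kappa|t|$, Gronwall's inequality and integration give
$$|\dot q-\dot{\bar q}|\le KW(\kappa|\tau|),\qquad|q-\bar q|\le K\varepsilon\int_{\kappa|\tau|}^\infty W\,dx.$$
For large $R$, the second estimate keeps $q_j\ge\kappa|t|$ on the whole interval.

Every subsequential limit of $(y,p)$ therefore solves (4.1) and has the asymptotics in Lemma 4.1(ii). Uniqueness completes the proof. ∎

### 6.2. Failure of (c)

By Theorem 5.1, there are an incoming $v$ and two vectors $\xi$ with different outcomes $S(\xi,v)$. Choose corresponding vectors $\zeta,\zeta'$ from Lemma 6.1.

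For each of the two families of solutions, apply (6.1) with $u=S(\xi,v)$, starting from a large fixed $\tau$. This gives
$$\limsup_{\varepsilon\to0}|\dot q(\delta)-S(\xi,v)|^2\le K\delta.$$
Hence, for all small $\delta$,
$$\liminf_{\varepsilon\to0}\big|\Phi^\varepsilon(X^-+\varepsilon\zeta)-\Phi^\varepsilon(X^-+\varepsilon\zeta')\big|>0.$$
So (a) and (b) both fail, and the lower bound $\kappa/\varepsilon$ holds.

### 6.3. Convergence under (c)

The integrals of Lemma 4.3 satisfy

$$\frac{d\mathcal I}{d\tau}=\partial_p\mathcal I\cdot\Big(\varepsilon g(\varepsilon y,p)+\sum_jF_j(y_j)\big(n_j(\varepsilon y)-\nu_j\big)\Big).\tag{6.2}$$

Let $\varepsilon\to0$, with initial states tending to $X^-$. The velocities have uniformly bounded variation. So a subsequence of the trajectories converges uniformly to a curve $q$ in $C$, with velocities converging almost everywhere. Wherever $q\in\operatorname{Int}C$, the contact forces tend to zero, the convergence is locally $C^1$, and $q$ is an unconstrained solution. In particular, $q$ reaches $\rho$ at time $0$ with velocity $v$.

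The impulse bound gives $\int F_j\,dt=O(\varepsilon)$. Along a further subsequence, $e_j\to0$ almost everywhere. Integrating (6.2) between $-t$ and $t$, we obtain for almost every small $t>0$
$$\mathcal I(0,\dot q(t))=\mathcal I(0,v)+O(t).$$
Hence $\dot q(0^+)\in\mathcal Wv\cap C=\{\omega_0v\}$.

This velocity points into $\operatorname{Int}C$, so $q$ is unconstrained on $(0,\delta]$ when $\delta$ is small. The limit does not depend on the subsequence. This proves (a) and identifies the limit.

### 6.4. Bounded derivatives under (c)

Consider two solutions starting within $r\varepsilon$ of $X^-$. Let $\Delta$ denote the difference between them, and put
$$Y=\varepsilon|\Delta y|,\qquad N=Y+|\Delta\mathcal I|.$$

Take $\delta$ small, then $R$ large depending on $r$, and then $\varepsilon$ small. On $|\tau|\ge R$ the potentials are then small, and the velocities are close to $v$ for $\tau\le-R$ and to $\omega_0v$ for $\tau\ge R$. For $\tau\le-R$, this follows from the proof of Lemma 6.1. For $\tau\ge R$, it follows from that lemma and (6.1). Indeed, by Dini's theorem, $E_{\omega_0v}$ decreases to zero in the sampled system uniformly for bounded $\xi$.

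Near these two velocities, $p\mapsto\mathcal I(e,p)$ is bi-Lipschitz. Also $|de_j/dy_j|\le KF_j$. Let $\hat F$ be the sum of all the forces $F_j$ along both solutions. Then

$$|\Delta p|\le K\big(|\Delta\mathcal I|+\hat FY/\varepsilon\big)\qquad\text{for }|\tau|\ge R.\tag{6.3}$$

Let $H_j$ be the secant slope of $-F_j$ between the two solutions, and put
$$k(\tau)=(1+|\tau|)\Big(\hat F+\sum_jH_j\Big).$$
The change of variables used in (4.3) shows that $\int k\,d\tau$ is bounded uniformly in $\varepsilon$. Moreover, $|y|\le K(1+|\tau|)$, and $(1+|\tau|)\hat F$ is bounded. So the expression in parentheses in (6.2) is $O(\varepsilon)$. Subtracting the two copies of (6.2), and using $dy/d\tau=p$, gives

$$\frac{dN}{d\tau}\le K\big(\varepsilon|\Delta p|+(\varepsilon+k)Y\big).\tag{6.4}$$

On $R\le|\tau|\le\delta/\varepsilon$, (6.3) bounds the right side by $K(\varepsilon+k)N$. So $N$ grows by a bounded factor on each of these two intervals.

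On $[-R,R]$, the rescaled equations are uniformly Lipschitz. Therefore
$$\varepsilon(|\Delta y|+|\Delta p|)\le KN(-R)$$
on this interval, and (6.4) gives $N(R)\le KN(-R)$.

Finally, $\hat F/\varepsilon$ is bounded at $\tau=\pm\delta/\varepsilon$. At these two times, $N$ is thus comparable to $|\Delta q|+|\Delta\dot q|$. This proves (b) and completes the proof of Theorem 2.3. ∎

## 7. Conclusion

For frictionless, conservative contact potentials as in Definition 2.1, a simultaneous impact has a rigid limit that is insensitive to timing exactly when it is an orthogonal product of single constraints and Toda lattices. The same condition decides whether derivatives stay bounded at the scale of the contact layer. For the standard potentials, this makes orthogonality necessary as well as sufficient. Exponential springs add the crystallographic corners and no others.

Our results do not cover damping, friction, grazing activations or oscillating tails. We have also not identified the limits of the bounded derivatives. Comparing those limits with the B-derivatives of [5, 15] is a natural next step.

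## References

[1] M. Adler and P. van Moerbeke, *Kowalewski's asymptotic method, Kac–Moody Lie algebras and regularization*, Comm. Math. Phys., 83 (1982).

[2] P. Ballard, *The dynamics of discrete mechanical systems with perfect unilateral constraints*, Arch. Ration. Mech. Anal., 154 (2000), pp. 199–274.

[3] O. I. Bogoyavlensky, *On perturbations of the periodic Toda lattice*, Comm. Math. Phys., 51 (1976).

[4] S. A. Burden, S. S. Sastry, D. E. Koditschek, and S. Revzen, *Event-selected vector field discontinuities yield piecewise-differentiable flows*, SIAM J. Appl. Dyn. Syst., 15 (2016), pp. 1227–1267.

[5] G. Council, S. Revzen, and S. A. Burden, *Representing and computing the B-derivative of an $EC^r$ vector field's $PC^r$ flow*, arXiv:2102.10702 (2021).

[6] J. E. Humphreys, *Reflection Groups and Coxeter Groups*, Cambridge University Press, 1990.

[7] A. P. Ivanov, *On multiple impact*, J. Appl. Math. Mech., 59 (1995).

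[8] N. G. Khimchenko and Ya. G. Sinai, *On the description of classical reflectionless potentials*, Rep. Math. Phys., 20 (1984).

[9] B. Kostant, *The solution to a generalized Toda lattice and representation theory*, Adv. Math., 34 (1979).

[10] V. V. Kozlov and D. V. Treshchev, *Billiards: A Genetic Introduction to the Dynamics of Systems with Impacts*, American Mathematical Society, 1991.

[11] V. V. Kozlov and D. V. Treshchev, *Polynomial integrals of Hamiltonian systems with exponential interaction*, Math. USSR-Izv., 34 (1990).

[12] C. Lange, *On continuous billiard and quasigeodesic flows characterizing alcoves and isosceles tetrahedra*, arXiv:2202.11624 (2022).

[13] M. Li et al., *Incremental potential contact: intersection- and inversion-free, large-deformation dynamics*, ACM Trans. Graph., 39 (2020).

[14] J. Moser, *Finitely many mass points on the line under the influence of an exponential potential – an integrable system*, in Lecture Notes in Phys. 38, Springer, 1975.

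[15] A. M. Pace and S. A. Burden, *Piecewise-differentiable trajectory outcomes in mechanical systems subject to unilateral constraints*, in Hybrid Systems: Computation and Control, 2017, pp. 243–252.

[16] A. Rapoport, V. Rom-Kedar, and D. Turaev, *Approximating multi-dimensional Hamiltonian flows by billiards*, Comm. Math. Phys., 272 (2007).

[17] K. Sawada and T. Kotera, *Toda lattice as an integrable system and the uniqueness of Toda's potential*, Progr. Theoret. Phys. Suppl., 59 (1976).

[18] L. Shu et al., *Same physics, different gradients: a state-of-the-art report on differentiable physics simulation*, arXiv:2611.12162 (2026).

[19] E. K. Sklyanin, *Boundary conditions for integrable quantum systems*, J. Phys. A, 21 (1988).

[20] H. J. T. Suh, M. Simchowitz, K. Zhang, and R. Tedrake, *Do differentiable simulators give better policy gradients?*, in International Conference on Machine Learning, 2022.

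[21] B. Sutherland, *Beautiful Models*, World Scientific, 2004.

[22] D. Turaev and V. Rom-Kedar, *Soft billiards with corners*, J. Stat. Phys., 112 (2003).
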